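# Mutual Information Controls the Generalization of Learned Product Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

The information bottleneck principle suggests that a classifier generalizes when its representation keeps little information about the input. For encoders learned from the training set, existing bounds also charge for the complexity of the whole encoder, and for unrestricted encoders such a charge is necessary. We show that it can be removed when the latent units are conditionally independent given the input, as in Gaussian variational classifiers, Information Dropout and Restricted Boltzmann Machines. Uniformly over such encoders and over all decoders, the generalization error of a loss in $[0,1]$ is at most $(\widehat{\mathcal I}+\mathcal I)/\log(n/d)$ to leading order. Here $\widehat{\mathcal I}$ and $\mathcal I$ are the mutual information between input and representation on the training set and on the population, and $d$ is the complexity of a single latent unit. Both terms are necessary and the leading constant is optimal. If the information density rarely exceeds $r$, then $d\,e^{r}$ samples suffice at fixed accuracy, up to logarithms, and this is also optimal. The sample size predicted by the input compression conjecture therefore holds for learned encoders, once it is multiplied by the complexity of one unit.

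## 1 Introduction

A variational classifier maps an input $X$ to a random representation $U$ and predicts the label $Y$ from $U$. It is trained on the cross-entropy plus a penalty that bounds the mutual information $\mathcal I(X;U)$. Vera, Rey Vega and Piantanida [1] asked whether this mutual information governs the generalization error. They proved a bound containing the term $\sqrt{\mathcal I(X;U)}\,\log n/\sqrt n$ and left its tightness open.

Their bound also contains the covering number of the entire model class, which ensures generalization with or without compression. It therefore leaves open how much the mutual information can guarantee by itself. We answer this question for the product-form encoders used in [1].

### 1.1 Contributions

Informally, Theorem 1 says that with high probability, for a cross-entropy bounded by $B$,

$$
\big|\text{true cross-entropy}-\text{empirical cross-entropy}\big|\;\le\; B\,\frac{\widehat{\mathcal I}+\mathcal I}{\log (n/d)}+\text{lower-order terms}. \tag{1}
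$$

The bound holds simultaneously for all product encoders and all decoders, so it applies to any training procedure. The number $d$ measures the class from which *one* latent unit is chosen. For threshold units, or units with finite-precision parameters, $d$ does not depend on the width. For the other standard units it grows logarithmically with the width.

The decoder is unrestricted. Taking $U$ to be the first hidden layer, (1) applies to feed-forward networks of any depth and with any subsequent weights.

Theorem 1 also has a form in which the mean information is replaced by a tail probability of the information density. That form gives the sample size $d\,e^r$. Theorem 2 shows that this sample size, the constant in (1), and the presence of both information terms cannot be improved.

The proof rests on a compression result for product channels. Suppose that an encoder's output distinguishes two datasets while carrying about $r$ nats. Then a test built from about $e^r$ data points and $e^r$ of the encoder's units distinguishes them almost as well.

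### 1.2 Related Literature

Shamir, Sabato and Tishby [2] proved finite-sample bounds for the information bottleneck on finite alphabets. Shwartz-Ziv, Painsky and Tishby [3] proposed the input compression conjecture, according to which about $e^{\mathcal I(X;U)}$ samples should suffice.

Hafez-Kolahi, Kasaei and Soleymani-Baghshah [4] proved a version of the conjecture for fixed discrete features. With entropy $H$ bits, their sample complexity is $(2^{6H/\varepsilon}+\log(1/\delta))/\varepsilon^2$, and they showed that the factor $1/\varepsilon$ in the exponent is needed. They also showed that no such bound holds for arbitrary learned features.

Kawaguchi, Deng, Ji and Huang [5] treat learned encoders by adding the mutual information between the encoder and the training set. Yang et al. [6] bound this additional term by a description length of the parameters. Sefidgaran, Zaidi and Krasnowski [7] replace $\mathcal I(X;U)$ by a joint divergence of the latent variables of the training and test sets from a symmetric prior. Theorem 1 needs none of these quantities. It applies even when the encoder stores the whole training set.

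For deterministic units, few activity patterns can be told apart by few units. An observation of this kind underlies the conversion of low-entropy threshold circuits into decision trees by Uchizawa, Douglas and Maass [8]. The difficulty here lies with stochastic units, because the information may be spread over arbitrarily many units that are individually almost useless.

Our proof uses soft covering [9, 10], sampling by leverage scores [11], sample compression [12], the submodularity of information for conditionally independent observations [13], and Lindeberg's replacement method.

Section 2 defines the model and Section 3 states the main result. Section 4 examines its assumptions and its tightness, and Section 5 concludes. The main proofs are in Appendices A to C.

#### Notation and Conventions

Logarithms are natural and $n\ge3$. The letter $C$ denotes absolute constants that may change from line to line. We write $\mathrm{TV}$ for total variation distance and $Ph$ for the mean of $h$ under $P$. We make the usual measurability assumptions on suprema and on the choice of covers.

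| Symbol | Meaning |
|---|---|
| $\mathcal Q,\ d$ | Class of single units and its complexity |
| $d_x,\ d_u$ | Input dimension and maximal width |
| $\mathcal I,\ \widehat{\mathcal I}$ | Population and training mutual information, given the label |
| $\imath,\ \widehat\imath$ | The corresponding information densities |
| $\Lambda$ | Logarithm of the effective sample size, defined in (5) |

## 2 Definitions

### 2.1 The Learning Model

The model has three parts.

1. **Source.** The training set $\mathcal S_n$ consists of $n$ independent draws from an arbitrary law $P_{XY}$ on $\mathcal X\times\mathcal Y$.

2. **Encoder.** A *unit* is a Markov kernel from $\mathcal X$ to an output space. All units have densities with respect to one $\sigma$-finite measure, such as counting or Lebesgue measure. A *product encoder* has the form
$$q(u|x)=\prod_{j}q_j(u_j|x),$$
with finitely many units $q_j$. Their number is the *width*.

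3. **Decoder.** A decoder $Q_{\widehat Y|U}$ enters only through its loss $\ell(u,y)$. The main example is $\ell(u,y)=-\log Q_{\widehat Y|U}(y|u)$.

For an encoder–decoder pair $\theta$, put $\ell_\theta(x,y)=\mathbb E[\ell(U,y)\mid X=x]$, as in [1]. The generalization error is

$$
\mathcal E(\theta,\mathcal S_n)=\mathbb E\,\ell_\theta(X,Y)-\frac1n\sum_{(x,y)\in\mathcal S_n}\ell_\theta(x,y).
$$

Let $p(u|y)=\mathbb E[q(u|X)\mid Y=y]$. The information density and the mutual information of the encoder are

$$
\imath=\log\frac{q(U|X)}{p(U|Y)},\qquad \mathcal I=\mathbb E\,\imath=\mathcal I(X;U|Y).
$$

Replacing $P_{XY}$ by the empirical law of $\mathcal S_n$ defines $\widehat\imath$, $\widehat{\mathcal I}$ and the probability $\widehat{\mathbb P}$. In all these quantities the encoder is held fixed.

### 2.2 Connections with Related Results

For every prior $\tilde q$ on the latent space,

$$
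\mathcal I\le \mathcal I(X;U)\le \mathbb E\,\mathrm{KL}\big(q(\cdot|X)\,\|\,\tilde q\big), \tag{2}
$$

and likewise for $\widehat{\mathcal I}$. Our bound therefore also holds with the information bottleneck term, or with any of the variational penalties studied in [1].

The conjecture of [3], written in nats, is

$$
\mathcal E\le\sqrt{\frac{e^{\mathcal I(X;U)}+\log(2/\delta)}{2n}}. \tag{3}
$$

Its heuristic derivation assumes that the information density concentrates and that the encoder is independent of the data. Theorem 1 dispenses with the second assumption and quantifies the role of the first.

## 3 Information-Theoretic Bounds on the Generalization Error

**Assumptions 1.**

1. The label set $\mathcal Y$ is finite.
2. Encoders are product encoders with units in a fixed class $\mathcal Q$ and width at most $d_u$. The value $d_u=\infty$ allows every finite width.
3. The loss takes values in $[0,B]$. There is no other restriction on the decoder.

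The last condition holds for the clipped cross-entropy and for the classification error. Under the assumption $Q_{\widehat Y|U}>c$ of [1], it holds with $B=\log(1/c)$.

We need one measure of the size of $\mathcal Q$. Let $N_{\mathcal Q}(t)$ be the least integer with the following property. For any $2n$ inputs there are $N_{\mathcal Q}(t)$ kernels such that each unit in $\mathcal Q$ is within total variation $t$ of one of them at all these inputs. Define

$$
d=\log N_{\mathcal Q}\!\left(\frac1{n\,d_u}\right)+\log n, \tag{4}
$$

where $1/\infty=0$.

**Theorem 1 (Main result).** *There is an absolute constant $C_0$ such that the following holds under Assumptions 1. Let $\varepsilon,\delta\in(0,1)$ and suppose that*

$$
\Lambda:=\log\frac{n\,\varepsilon^{28}}{C_0\,d\,|\mathcal Y|^2\log^5 n}\ \ge 1 . \tag{5}
$$

*With probability at least $1-\delta$ over $\mathcal S_n$, every encoder–decoder pair $\theta$ satisfies both*

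$$
\frac{|\mathcal E(\theta,\mathcal S_n)|}{B}\le \frac{\widehat{\mathcal I}+\mathcal I}{\Lambda}+\varepsilon+\sqrt{\frac{2\log(1/\delta)}{n}} \tag{6}
$$

*and*

$$
\frac{|\mathcal E(\theta,\mathcal S_n)|}{B}\le 2\,\widehat{\mathbb P}(\widehat\imath>\Lambda)+2\,\mathbb P(\imath>\Lambda)+\varepsilon+\sqrt{\frac{2\log(1/\delta)}{n}} . \tag{7}
$$

The proof is in Appendix A. The theorem has the following consequences.

- **The leading term.** Fix $|\mathcal Y|$, $\delta$ and $c>0$, suppose that $d\le n^{1-c}$, and take $\varepsilon=(\log n)^{-2}$. Then $\Lambda=(1-o(1))\log(n/d)$, which gives (1).

- **Input compression.** Suppose that both information densities are at most $r\ge1$ with probability $1-\varepsilon$. By (7), the generalization error is $O(B\varepsilon)$ at fixed confidence once
$$n/\log^5n\ \ge\ C_0\,|\mathcal Y|^2\,\varepsilon^{-28}\;d\,e^{r}.$$
This is the dependence on the information predicted by (3), with no loss in the exponent.

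- **The multiplier.** By (6), the empirical risk plus $\lambda(\widehat{\mathcal I}+\mathcal I)$, with $\lambda=B/\Lambda$, bounds the true risk up to the last two terms.

The population term can be replaced by one computed without labels.

**Corollary 1.** *Let $\theta$ be learned from $\mathcal S_n$, and draw $n$ fresh unlabeled inputs. With probability at least $1-2\delta$, (6) holds with $\mathcal I$ replaced by $\mathcal I(X;U)$ under the empirical law of these inputs, and with $\sqrt{\log(2/\delta)/(2n)}$ added to the right side.*

Both information terms then refer to explicit finite mixtures. There is no need to estimate the population mutual information accurately.

## 4 Assessing the Assumptions and the Tightness of Theorem 1

### 4.1 About the Complexity of One Unit

**Lemma 1.** *The complexity (4) satisfies the following bounds.*

1. *If each unit is specified by $b$ bits, then $d\le b\log2+\log n$ for $d_u=\infty$.*
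2. *For threshold units on $\mathbb R^{d_x}$ with arbitrary real weights, $d\le Cd_x\log n$ for $d_u=\infty$.*
3. *For the Bernoulli units of a Restricted Boltzmann Machine with arbitrary real weights, $d\le Cd_x\log(nd_u)$.*
4. *Consider normal or log-normal units with parameters $|\mu(x)|\le A$ and $1/A\le\sigma(x)\le A$. If $\mu$ and $\sigma$ come from classes of pseudo-dimension at most $p\ge1$, then $d\le Cp\log(And_u)$.*

*Proof.* Item 1 is immediate and item 2 is Sauer's lemma. For the rest, consider a class of pseudo-dimension $p$ with values in an interval of length $l$. On $2n$ points it has a sup-norm $t$-cover of size at most $(Cn(1+l/t))^p$ [14, Theorem 12.2]. Sigmoids of affine functions have pseudo-dimension at most $d_x+1$, which gives item 3. In item 4, the total variation between two of the laws is at most $A(|\mu-\mu'|+|\sigma-\sigma'|)$. ∎

If the units share a deterministic trunk, that trunk counts toward the complexity of one unit.

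**Remark 1.** Conditional independence cannot be dropped. Let $U_1$ be a fair bit and let $U_2=U_1\oplus f(X)$, where $f$ memorizes binary training labels. Each coordinate has the same trivial kernel, and the mutual information is at most $\log 2$. Yet the decoder $U_1\oplus U_2$ can overfit completely.

### 4.2 Matching Lower Bounds

**Theorem 2.** *Fix $c\in(0,1)$ and $B,I_0>0$, and let $s=s(n)$ be an integer with $1\le s\le n^{1-c}$. Consider two labels, threshold units on $\mathbb R^{s+2}$, unbounded width, softmax decoders, and the cross-entropy clipped at $B$. Then $s\log 2\le d\le Cs\log n$. For each statement below, there are sources and learning rules for which it holds in probability as $n\to\infty$.*

1. *$\widehat{\mathcal I}\le I_0+o(1)$, $\ \mathcal I=o(1)$, and $\mathcal E=(1+o(1))\,BI_0/\log(n/d)$.*
2. *$\widehat{\mathcal I}=0$, $\ \mathcal I\le I_0+o(1)$, and $\mathcal E=(1+o(1))\,BI_0/\log(n/d)$.*
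3. *Both information densities exceed $\log(n/s)+2\log\log n$ with probability $o(1)$, and $\mathcal E=B/2-o(1)$.*

The proof, in Appendix B, adapts the idea of [4] of spending the information on a small fraction of the inputs.

Items 1 and 2 show that neither coefficient in (1) can be reduced. Item 3 shows that $d\,e^r$ samples are needed, up to logarithms. In particular, the rate $\sqrt{\mathcal I}\log n/\sqrt n$ cannot hold uniformly over widths. This is consistent with [1], whose constants grow with the model class.

## 5 Summary and Concluding Remarks

For encoders with conditionally independent units, the mutual information between input and representation controls generalization even when the encoder is learned. Learning it multiplies the required sample size by the complexity of one unit, up to logarithms at fixed accuracy.

The results are sharp in the information and in $d$, but not in $\varepsilon$. We have not obtained the dependence $\varepsilon^{-2}$ suggested by (3), and the constants are too large to give numerical certificates at usual sample sizes. It also remains open whether Theorem 1 extends to autoregressive encoders, in which each unit is chosen after the earlier outputs are seen.

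## Appendix A. Proof of Theorem 1

A decoder can overfit only if the law of $(Y,U)$ on the training set differs from its law on a fresh sample. We turn such a difference into a test with a short description, in four steps.

1. Soft covering gives a nearly optimal test that compares the likelihoods of about $e^r$ sampled points, which we call *prototypes*.
2. A few sampled units suffice to find the prototypes that are close to a given point.
3. Some units vary much more at that point than among the prototypes. Exchangeability shows that they can be deleted.
4. Each remaining unit is either kept, or is weak enough to be subsampled and repeated.

A test with a short description cannot distinguish two samples from the same source, and this gives the theorem.

### A.1 Reduction to a Two-Sample Statement

Let $\mathcal S_n'$ be an independent copy of $\mathcal S_n$. Let $P_1$ and $P_0$ be the empirical laws of $\mathcal S_n$ and $\mathcal S'_n$, and let $\mathcal Z$ be the set of points $z=(x,y)$ in the two samples. Choose a cover $\mathcal Q'$ as in (4), depending only on $\mathcal Z$.

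Given an encoder and $s\in\{0,1\}$, let $p_s$ be the law of $V=(Y,U)$ under $P_s$. Let $\imath_s$ and $\mathcal I_s$ be the information density and the mutual information under $P_s$. Put

$$
\Psi_s(r)=\Pr(\imath_s>r),\qquad \Psi=\Psi_0+\Psi_1,\qquad L=\log n .
$$

**Proposition 1.** *Let $0<\eta\le1/4$ and $w=\log(4|\mathcal Y|L\eta^{-6})$. For every integer $M\in[\eta^{-5},n]$ and every $T\in\mathcal Z^{2M}$, there is a family $\mathcal H(T)$ of functions $\mathcal Z\to[0,1]$ with the following properties. It depends only on $T,\mathcal Z,\mathcal Q'$ and $\eta$, and*

$$
\log|\mathcal H(T)|\le C\,d\,M L^3\eta^{-15}. \tag{8}
$$

*If $r\ge0$ and $M=M_r:=\lceil|\mathcal Y|e^rL\eta^{-5}\rceil\le n$, then every product encoder with units in $\mathcal Q'$ satisfies*

$$
\mathrm{TV}(p_1,p_0)\le 2\Psi(r)-\Psi(r+w)+C\eta+\mathbb E_T\max_{h\in\mathcal H(T)}(P_1-P_0)h, \tag{9}
$$

*where $T\sim P_1^{\otimes M}\otimes P_0^{\otimes M}$.*

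We prove the proposition in Sections A.2 to A.5. First we deduce the main results from it.

*Proof of Theorem 1 and Corollary 1.* Take $\eta=c_0\varepsilon$ for a small absolute constant $c_0$, and let $R=\Lambda+w+1$. If $C_0$ is large enough, (5) ensures that $M_R\le\eta n$, that $\log M_R\le\eta^2n$, and that the right side of (8) is at most $\eta^2n$ for $M\le M_R$.

*Concentration.* Let $W$ be the maximum of the last term of (9) over integers $M\in[\eta^{-5},M_R]$. Generate $T$ by drawing uniform indices in the two samples. Condition on these indices, on the unordered pairs formed by the $i$th elements of the two samples, and on the order within the at most $2M$ indexed pairs. This fixes $\mathcal H(T)$. The orders within the other pairs remain independent and uniform.

Jensen's inequality and Hoeffding's lemma then give, for $t>0$,

$$
\mathbb E e^{tW}\le\exp\Big(2\eta^2n+2\eta t+\frac{t^2}{2n}\Big).
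$$

By Jensen's inequality, the same bound holds with $\mathbb E[W\mid\mathcal S_n]$ in place of $W$. Hence each of $W$ and $\mathbb E[W\mid\mathcal S_n]$ is at most

$$
4\eta+\sqrt{2\log(1/\delta)/n} \tag{10}
$$

with probability at least $1-\delta$.

*Passing to the cover.* Given an encoder $q$, replace each unit by its approximation in $\mathcal Q'$. The new encoder $q'$ is within total variation $1/n$ of $q$ at every point of $\mathcal Z$. We mark its quantities with primes.

The distance $\mathrm{TV}(p_1,p_0)$ changes by at most $2/n$. Also $|\mathcal I_s'-\mathcal I_s|\le CL/n$. To see this, write $\mathcal I_s=H(X|Y)-H(X|V)$, where $X$ takes at most $n$ values. Couple $V$ and $V'$ so that they differ with probability at most $1/n$, and condition on whether they differ.

*The mean form.* For $f\ge0$ we have $f\log f-f+1\ge f(\log f-1)_+$. Applying this to the likelihood ratio gives

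$$
\int_1^\infty\Psi'_s(r)\,dr=\mathbb E(\imath'_s-1)_+\le\mathcal I'_s .
$$

Since $\Psi'$ is nonincreasing,

$$
\int_{1+w}^{R}\big(2\Psi'(r)-\Psi'(r+w)\big)dr\le\int_{1+w}^{R}\Psi'+\int_{1+w}^{1+2w}\Psi'\le\int_1^\infty\Psi' .
$$

Average (9) over $r\in[1+w,R]$, an interval of length $\Lambda$. We obtain

$$
\mathrm{TV}(p_1,p_0)\le\frac{\mathcal I_1+\mathcal I_0}{\Lambda}+C\eta+W. \tag{11}
$$

Now fix $\mathcal S_n$ and $\theta$, and average over $\mathcal S'_n$. We have $|\mathcal E|\le B\,\mathbb E_{\mathcal S_n'}\mathrm{TV}(p_1,p_0)$ and $\mathcal I_1=\widehat{\mathcal I}$. Moreover, $\mathcal I_0$ is at most the average over $\mathcal S_n'$ of $\mathrm{KL}(q(\cdot|x)\|p(\cdot|y))$, whose expectation is $\mathcal I$. Together with (10), this proves (6).

*The tail form.* Let $\tilde p(u|y)$ be any reference kernel, and draw $(X,Y,U)$ from $P_sq'$. The event $q'>2q$ has probability at most $2/n$. The event $\tilde p(U|Y)>p'_s(U|Y)/\eta$ has probability at most $\eta$. Therefore

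$$
\Psi'_s\big(\Lambda+\log(2/\eta)\big)\le (P_sq)\big(q>e^\Lambda\tilde p\big)+\eta+3/n .
$$

Use $\tilde p=p_1(\cdot|\cdot)$ for $s=1$, and the population kernel $p$ for $s=0$. Apply (9) at $r=\Lambda+\log(2/\eta)\le R$, drop the negative term, and average over $\mathcal S'_n$. This proves (7) on the same event as (6).

*The corollary.* Regard the fresh inputs as those of $\mathcal S'_n$. Combine (11), the bound (10) on $W$, the first inequality of (2) under $P_0$, and Hoeffding's inequality for the risk on $\mathcal S'_n$. ∎

### A.2 A Test Based on Prototypes

From now on the two samples are fixed and the units lie in $\mathcal Q'$. We treat the label as an additional deterministic unit $V_0=Y$, so that $q(v|z)=\prod_{j\ge0}q_j(v_j|z)$.

Write $T=(z_1,\dots,z_{2M})$. Give prototype $a$ the mark $b_a=1$ if it was drawn from $P_1$, and $b_a=0$ otherwise. Let $\widehat p_s$ be the average of $q(\cdot|z_a)$ over the prototypes with mark $s$.

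Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that vanishes below $1/2$ and equals $1$ above $1/2+\eta$. We can arrange that $|\varphi^{(i)}|\le C\eta^{-i}$ for $i\le3$. With the convention $0/0=0$, define

$$
g=\varphi\Big(\frac{\widehat p_1}{\widehat p_0+\widehat p_1}\Big),\qquad
p_s^\circ(v)=\sum_zP_s(z)\,q(v|z)\,\mathbf 1\{\imath_s(z,v)\le r\}.
$$

For $s\in\{0,1\}$, a *test draw* consists of $z_0\sim P_s$ and $V\sim q(\cdot|z_0)$, independent of $T$. Set $b_0=0$. Let $\pi(V)$ be the posterior on $\{0,\dots,2M\}$ under the uniform prior, so that $\pi_a(V)\propto q(V|z_a)$. Put $\tau=\eta^4/L$.

**Lemma 2.** *We have*

$$
\mathbb E_T\int g\,(p_1^\circ-p_0^\circ)\ \ge\ \mathrm{TV}(p_1,p_0)-\Psi_1(r)-\big(\Psi(r)-\Psi(r+w)\big)-8\eta. \tag{12}
$$

*For either test draw,*

$$
\Pr\big(\imath_s(z_0,V)\le r,\ \pi_0(V)>\tau\big)\le2\eta. \tag{13}
$$

*Proof.* Let $\widehat p_s^{\,\circ}$ be the part of $\widehat p_s$ contributed by terms with $\imath_s\le r$. Let $\widehat p_s^{\,\bullet}$ be the part contributed by terms with $r<\imath_s\le r+w$.

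When $\imath_s\le r$, we have $q(v|z)\le\kappa_s(v):=e^rp_s(u|y)$, where $\kappa_s=0$ for labels of zero mass. Note that $\int\kappa_s\le|\mathcal Y|e^r$. The variable $\widehat p_s^{\,\circ}(v)$ has mean $p_s^\circ(v)$ and variance at most $\kappa_s(v)p_s^\circ(v)/M$. By Cauchy–Schwarz,

$$
\mathbb E\int|\widehat p_s^{\,\circ}-p_s^\circ|\le\sqrt{|\mathcal Y|e^r/M}\le\eta. \tag{14}
$$

Fix $v$. By Markov's inequality, the probability that some prototype contributes a term with $\imath_s>r+w$ is at most $2Me^{-r-w}\le\eta$. If none does, the definition of $g$ gives

$$
(p_1^\circ-p_0^\circ)_+-g\,(p_1^\circ-p_0^\circ)\le2\eta(\widehat p_0+\widehat p_1)+\sum_s\big(|\widehat p_s^{\,\circ}-p_s^\circ|+\widehat p_s^{\,\bullet}\big).
$$

In all cases the left side is at most $p_0^\circ+p_1^\circ$. Take expectations and integrate over $v$. Since $\mathrm{TV}(p_1,p_0)\le\int(p_1^\circ-p_0^\circ)_++\Psi_1(r)$, this proves (12).

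The event in (13) implies $\widehat p_s^{\,\circ}(V)<\kappa_s(V)/(\tau M)$. By (14), its probability is at most

$$
\mathbb E\int p_s^\circ\,\mathbf 1\Big\{\widehat p_s^{\,\circ}<\frac{\kappa_s}{\tau M}\Big\}\le\eta+\frac{|\mathcal Y|e^r}{\tau M}\le2\eta .\qquad ∎
$$

### A.3 A Test with a Short Description

Define the squared Hellinger distances

$$
D_j(z,z')=\int\Big(\sqrt{q_j(\cdot|z)}-\sqrt{q_j(\cdot|z')}\Big)^2,\qquad D=\sum_jD_j .
$$

The square root of any nonnegative combination of the $D_j$ satisfies the triangle inequality. Set

$$
\rho_0=2\log\frac{2M}{\eta^2},\qquad \rho=\Big\lceil\frac{16\rho_0}{\eta^2}\Big\rceil,\qquad\gamma=\frac{\eta^8}{\rho^2},\qquad N=\Big\lceil\frac{18\rho M}{\gamma\eta}\Big\rceil .
$$

Then $\rho\le CL\eta^{-2}$ and $N\le CML^3\eta^{-15}$. With maxima over pairs of prototypes, and $0/0=0$, let

$$
\chi_j=\max_{a,b}\frac{D_j(z_a,z_b)}{D(z_a,z_b)},\qquad
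\Delta_j=\max\{D_j(z_a,z_b):D(z_a,z_b)\le\rho\}\le\rho\chi_j .
$$

These numbers satisfy the leverage score bound

$$
\sum_j\chi_j\le2M. \tag{15}
$$

Indeed, let $G_j$ be the Gram matrix of the functions $\sqrt{q_j(\cdot|z_a)}$, and let $G=\sum_jG_j$, with pseudo-inverse $G^+$. For $e=e_a-e_b$,

$$
D_j(z_a,z_b)=e^\top G_je\le\operatorname{tr}(G^+G_j)\,e^\top Ge=\operatorname{tr}(G^+G_j)\,D(z_a,z_b).
$$

The traces sum to the rank of $G$, which proves (15).

Given $T$, we draw two lists of units. All choices are independent of one another and of the test draw.

- **First list.** Include unit $j$ with probability $t_j=\min(1,\rho\chi_j)$. Give it the largest weight $\omega_j\le1/t_j$ of the form $i/(N D_j(z_a,z_b))$, where $i\in\{0,\dots,\rho N\}$ and $D_j(z_a,z_b)>0$. Summing over this list, define
$$\widetilde D=\sum_j\omega_jD_j,\qquad\mathcal N(z)=\{a\ge1:\widetilde D(z,z_a)\le\rho/16\}.$$

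- **Second list.** If $\Delta_j>0$, put $k_j=\max(1,\lfloor\gamma/(4\Delta_j)\rfloor)$ and include unit $j$ with probability $1/k_j$. Units with $\Delta_j=0$ are never included.

The units *private* to a point $z$ are those in

$$
J(z)=\{j:\ D_j(z,z_a)>\Delta_j\ \text{ for all }a\in\mathcal N(z)\}.
$$

For a probability vector $\nu$, write $m(\nu)=\sum_ab_a\nu_a$.

We now define the test $h$. If $\mathcal N(z)$ is empty, let $h(z)=0$. Otherwise put $z_0=z$. For each $j\notin J(z)$ in the second list, draw $k_j$ independent outputs from $q_j(\cdot|z)$. Compute from these outputs the posterior on $\{0\}\cup\mathcal N(z)$ under the uniform prior. Let $h(z)$ be the expected value of $\varphi(m(\text{posterior}))$.

The function $h$ is determined by $T$ and the following data.

- Each entry of the first list needs a kernel, a pair of prototypes and an integer $i$.
- Each entry of the second list needs a kernel and a pair of prototypes attaining $\Delta_j$.

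Each kernel is in $\mathcal Q'$ or is the label unit. Let $\mathcal H(T)$ consist of the zero function and all functions obtained from at most $N$ such entries. Each entry has at most $e^{Cd}$ possible values, so (8) holds.

Call the first list *separating* if $\widetilde D>\rho/4$ for every pair of prototypes with $D>\rho$.

**Lemma 3.** *For every $T$:*

1. *$h\in\mathcal H(T)$ with probability at least $1-\eta$.*
2. *The first list is separating with probability at least $1-2\eta$. In that case $D(z_a,z_b)\le\rho$ for all $z$ and all $a,b\in\mathcal N(z)$.*
3. *If $D(z,z_a)\le\rho_0$, then $\Pr(a\notin\mathcal N(z))\le\eta^2$.*

*Proof.* We have $1/k_j\le8\Delta_j/\gamma$. By (15), the expected total length of the lists is at most $18\rho M/\gamma$. The length therefore exceeds $N$ with probability at most $\eta$, which proves item 1.

Let $D^*=\sum_j D_j/t_j$, summed over the first list. Then $\widetilde D\le D^*$ and $\mathbb ED^*\le D$. Markov's inequality gives item 3.

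For a pair of prototypes with $D>\rho$ we have $\mathbb ED^*=D$, and each random term of $D^*$ is at most $D/\rho$. Independent nonnegative variables satisfy

$$
\Pr\Big(\sum_j(X_j-\mathbb EX_j)\le-t\Big)\le\exp\Big(-\frac{t^2}{2\sum_j\mathbb EX_j^2}\Big),
$$

as follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Thus $\Pr(D^*<D/2)\le e^{-\rho/8}$. The union bound over pairs costs at most $2M^2e^{-\rho/8}\le\eta$.

On pairs of prototypes, the rounded weights satisfy $\omega_jD_j\ge\min(D_j/t_j,\rho)-1/N$. If the list has at most $N$ entries and $D^*\ge D/2$, then

$$
\widetilde D\ge\min(D^*,\rho)-1\ge\rho/2-1>\rho/4.
$$

Finally, any two members of $\mathcal N(z)$ satisfy $\widetilde D\le\rho/4$ by the triangle inequality. This proves item 2. ∎

### A.4 Deleting the Private Units

Consider either test draw, and write $J=J(z_0)$ and $\mathcal N=\mathcal N(z_0)$. Let $\mathcal N_0$ be the set of $a\in\mathcal N$ with $D(z_0,z_a)\le\rho_0$.

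Let $\mathcal G$ be the event that the first list is separating and $\mathcal N_0$ is nonempty. The event $\mathcal G$ and the set $J$ depend only on $z_0$, $T$ and the first list.

Let $\pi(V_{-J})$ be the posterior computed without the coordinates in $J$. Let $\nu$ be this posterior conditioned on $\{0\}\cup\mathcal N$.

**Lemma 4.** *For either test draw,*

$$
\Pr\big(\mathcal G^c,\ \pi_0(V)\le\tau\big)\le C\eta,\qquad
\mathbb E\Big[\mathbf 1_{\mathcal G}\,\mathbf 1\{\pi_0(V)\le\tau\}\,\big|\varphi(m(\nu))-g(V)\big|\Big]\le C\eta .
$$

*Proof.* Let $\zeta$ be the mass that $\pi(V)$ gives to prototypes outside $\mathcal N_0$. Given the points,

$$
\mathbb E\,\pi_a(V)\le\int\sqrt{q(\cdot|z_0)\,q(\cdot|z_a)}=\prod_j\Big(1-\frac{D_j(z_0,z_a)}2\Big)\le e^{-D(z_0,z_a)/2}.
$$

Prototypes with $D(z_0,z_a)>\rho_0$ therefore contribute at most $\eta^2$ to $\mathbb E\zeta$. The others contribute at most $\eta^2$ by item 3 of Lemma 3. So $\mathbb E\zeta\le2\eta^2$.

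If $\mathcal N_0$ is empty and $\pi_0(V)\le\tau$, then $\zeta\ge1/2$. Together with item 2 of Lemma 3, this proves the first claim.

Next we bound $\xi=\mathrm{TV}(\pi(V),\pi(V_{-J}))$. Fix $z_0,\dots,z_{2M}$ and the first list. In an auxiliary experiment, let $A$ be uniform on $\{0,\dots,2M\}$ and let $V\sim q(\cdot|z_A)$. Write $\bar q$ for the law of $V$ in this experiment, and put

$$
c_j=\mathcal I(A;V_j\mid V_0,\dots,V_{j-1}),\qquad\text{so that}\qquad\sum_jc_j\le\log(2M+1).
$$

The coordinates are independent given $A$. For a set $K$ not containing $j$, it follows that $\mathcal I(A;V_j|V_K)=\mathcal I(A;V_j)-\mathcal I(V_K;V_j)$, which is nonincreasing in $K$. Pinsker's inequality and the chain rule then give

$$
\mathbb E_{\bar q}\,\xi^2\le\tfrac12\,\mathcal I(A;V_J\mid V_{-J})\le\tfrac12\sum_{j\in J}c_j .
$$

Since $q(v|z_0)=(2M+1)\,\pi_0(v)\,\bar q(v)$, we obtain

$$
\mathbb E_{V\sim q(\cdot|z_0)}\big[\mathbf 1\{\pi_0(V)\le\tau\}\,\xi^2\big]\le\frac{(2M+1)\tau}{2}\sum_{j\in J}c_j . \tag{16}
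$$

For each $j$, consider the maximum of $D_j$ over pairs from $z_0,\dots,z_{2M}$ with $D\le\rho$. Let $J_a^*$ be the set of units for which deleting the point $z_a$ strictly lowers this maximum. Each unit belongs to at most two of the sets $J_a^*$, because a maximizing pair survives the deletion of any other point.

On $\mathcal G$ we have $J\subseteq J_0^*$. Indeed, if $j\in J$ and $a\in\mathcal N_0$, then $D(z_0,z_a)\le\rho$ and $D_j(z_0,z_a)>\Delta_j$.

The numbers $c_j$ are symmetric functions of the points. The point $z_0$ is exchangeable with the $M$ prototypes drawn from the same law. Hence

$$
\mathbb E\sum_{j\in J^*_0}c_j\le\frac{2\log(2M+1)}{M+1}.
$$

Inserting this into (16) gives

$$
\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathbf 1\{\pi_0(V)\le\tau\}\,\xi^2\big]\le2\tau\log(2M+1)\le C\eta^4 .
$$

Finally, $\mathrm{TV}(\nu,\pi(V_{-J}))\le\zeta+\xi$. On the event $\pi_0(V)\le\tau$, we therefore have

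$$
\Big|m(\nu)-\frac{\widehat p_1(V)}{\widehat p_0(V)+\widehat p_1(V)}\Big|\le2\xi+\zeta+\tau .
$$

The second claim follows from Cauchy–Schwarz and $|\varphi'|\le C/\eta$. ∎

### A.5 Subsampling the Remaining Units

*Proof of Proposition 1.* Condition on $z_0$, $T$ and the first list, and suppose that $\mathcal G$ holds. Any two prototypes in $\mathcal N$ satisfy $D\le\rho$, and hence $D_j\le\Delta_j$ for every $j$. By the triangle inequality, for all $a\in\mathcal N$ and $j\notin J$,

$$
D(z_0,z_a)\le4\rho,\qquad D_j(z_0,z_a)\le4\Delta_j .
$$

Units outside $J$ with $\Delta_j=0$ thus have no effect on $\nu$. Those with $k_j\ge2$ satisfy $k_jD_j(z_0,z_a)\le\gamma$. Lemma 5 in Appendix C now gives, under this conditioning,

$$
\big|\mathbb E\,h(z_0)-\mathbb E\,\varphi(m(\nu))\big|\le C\eta^{-3}\rho\sqrt\gamma=C\eta .
$$

Remove the conditioning and take $z_0\sim P_1$. Since $h$ and $\varphi$ are nonnegative, Lemma 4 and (13) yield

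$$
\mathbb E\,P_1h\ge\mathbb E\big[g(V)\,\mathbf 1\{\imath_1\le r\}\big]-C\eta=\mathbb E\int g\,p_1^\circ-C\eta .
$$

Apply the same argument to $1-h$ and $1-\varphi$, with $z_0\sim P_0$. It gives

$$
1-\mathbb E\,P_0h\ge\mathbb E\int(1-g)\,p_0^\circ-C\eta=1-\Psi_0(r)-\mathbb E\int g\,p_0^\circ-C\eta .
$$

Adding the two inequalities and using (12),

$$
\mathbb E(P_1-P_0)h\ge\mathrm{TV}(p_1,p_0)-2\Psi(r)+\Psi(r+w)-C\eta .
$$

By item 1 of Lemma 3, the left side is at most $\eta+\mathbb E_T\max_{h\in\mathcal H(T)}(P_1-P_0)h$. This proves (9). ∎

## Appendix B. Proof of Theorem 2

Let $G=\lceil n\log n/s\rceil$. Let $X$ be uniform on the $Gs$ points

$$
\big(\cos(2\pi g/G),\ \sin(2\pi g/G),\ e_i\big)\in\mathbb R^{s+2},\qquad 1\le g\le G,\quad 1\le i\le s .
$$

Call the $s$ points with a given $g$ a *group*. A threshold unit can fire on any chosen subset of one group and on none of the other points. It selects the group with a large weight on the first two coordinates, and the subset with the remaining coordinates.

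Thus $d\ge s\log2$, while Lemma 1 gives $d\le Cs\log n$. In particular, $\log(n/d)\sim\log(n/s)$.

We use at most one unit per group, and a softmax decoder whose logit difference is $n(2\sum_jU_j-1)$. It predicts $1$ exactly when some unit fires. For large $n$, its clipped loss is within $e^{-n}$ of $B$ times the classification error.

If some unit fires with probability $p$, then

$$
\mathcal I(X;U|Y)\le H(U)\le p\log(eG/p). \tag{17}
$$

Put $\alpha=I_0/\log(n/s)$. The right side of (17) is $I_0+o(1)$ when $p\sim\alpha$. It is $o(1)$ when $p=O(\alpha/\log n)$.

*Item 1.* Let $Y$ be a fair bit independent of $X$. In each of $\lfloor2\alpha G\rfloor$ fixed groups, let a unit fire on the inputs observed with label $1$.

A given training example shares its input with another with probability at most $1/\log n$. So units fire on a fraction $(1+o(1))\alpha$ of the training set, and all but $o(\alpha n)$ of these examples have label $1$. On the population, they fire with probability $O(\alpha/\log n)$.

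The training error is $1/2-(1+o(1))\alpha$ and the population error is $1/2$. Now apply (17).

*Item 2.* Let $Y=0$ always. In each of $\lfloor\alpha G\rfloor$ fixed groups, let a unit fire on the inputs that were not observed. No unit fires on the training set, so $\widehat{\mathcal I}=0$ and the training error is zero. The population firing probability and the population error are both $(1+o(1))\alpha$. Apply (17) again.

*Item 3.* Use the construction of item 1 in all groups. The training error is $o(1)$ and the population error is $1/2$. The encoder is deterministic and takes at most $G+1$ values. Each information density therefore exceeds $r$ with probability at most $(G+1)e^{-r}$, which is $O(1/\log n)$ at the stated threshold. ∎

## Appendix C. Auxiliary Results

Consider a finite set of hypotheses $a$, including $0$, with marks $b_a\in\{0,1\}$ and the uniform prior. There are finitely many independent experiments $j$, and all outcomes are generated under hypothesis $0$. Let $D_{j,a}$ be the squared Hellinger distance between the laws of experiment $j$ under $a$ and under $0$.

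Let $\Phi(\pi)=\varphi(m(\pi))$, where $m(\pi)=\sum_ab_a\pi_a$ and $|\varphi^{(i)}|\le K$ for $0\le i\le3$.

**Lemma 5 (Replacement).** *Let $k_j\ge1$ be integers and let $\sqrt\gamma\le1/24$. Suppose that, for all $a$, we have $\sum_jD_{j,a}\le\bar D$, and $k_jD_{j,a}\le\gamma$ whenever $k_j\ge2$. Independently for each $j$, replace experiment $j$ by $k_j$ independent copies with probability $1/k_j$, and delete it otherwise. Then the expected value of $\Phi$ at the posterior changes by at most $CK\bar D\sqrt\gamma$.*

*Proof.* Steps 1 to 3 concern one experiment with $k=k_j\ge2$, and we drop the index $j$.

*Step 1: elementary bounds.* Let $f_a$ be the likelihood ratio of $a$ to $0$ for one copy. Then $f_0=1$, $\mathbb Ef_a\le1$, and

$$
D_a=\mathbb E(\sqrt{f_a}-1)^2+(1-\mathbb Ef_a).
$$

For a probability vector $\pi$ with $\pi_0>0$, let $\pi\circ f$ be the normalization of $(\pi_af_a)_a$. Put $e(\pi)=\sum_a\pi_aD_a$.

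Let $F$ be the vector of likelihood ratios of at most $k$ copies, independent of $f$. Then $\mathbb E(\sqrt{F_a}-1)^2\le kD_a\le\gamma$. By Cauchy–Schwarz, $\mathbb E|F_a-1|\le2\sqrt\gamma$. With $E=\{\sum_a\pi_aF_a\ge1/2\}$, it follows that for every $\pi$,

$$
\mathbb E\|\pi\circ F-\pi\|_1\le4\sqrt\gamma,\qquad
\mathbb E\big[\mathbf 1_E\,|(\pi\circ F)_a-\pi_a|\big]\le8\sqrt\gamma\,\pi_a . \tag{18}
$$

Also $\Pr(E^c)\le4\sqrt\gamma$, and so

$$
\mathbb E(\pi\circ F)_a\ge(1-12\sqrt\gamma)\,\pi_a\ge\pi_a/2. \tag{19}
$$

For nonnegative weights $\mu$ of total mass at most $2$, define

$$
\alpha(\mu)=\sum_a\mu_a|f_a-1|,\qquad\beta(\mu)=\sum_a\mu_a(\sqrt{f_a}-1)^2 .
$$

Cauchy–Schwarz gives $\alpha\le2\sqrt{2\beta}+\beta$, and hence

$$
\min(\alpha,\alpha^2)\le16\beta. \tag{20}
$$

Applying (20) to $F$ and then using Markov's inequality gives a second bound, $\Pr(E^c)\le64\,k\,e(\pi)$.

*Step 2: the nonlinear part of one update.* With $m=m(\pi)$, define

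$$
\Gamma(\pi,f)=\Phi(\pi\circ f)-\Phi(\pi)-\varphi'(m)\sum_a\pi_a(b_a-m)(f_a-1).
$$

In terms of $x=\sum_a\pi_ab_a(f_a-1)$ and $y=\sum_a\pi_a(f_a-1)$, this equals

$$
\psi(m,x,y)=\varphi\Big(\frac{m+x}{1+y}\Big)-\varphi(m)-\varphi'(m)(x-my).
$$

For every $m$, the function $\psi$ and its gradient in $(x,y)$ vanish at $x=y=0$. For $|x|,|y|\le1/2$, Taylor's theorem gives

$$
|\psi|+|\partial_m\psi|\le CK(|x|+|y|)^2,\qquad|\nabla_{x,y}\psi|\le CK(|x|+|y|). \tag{21}
$$

If $\alpha(\pi)>1/2$, then $|\Gamma|\le CK\alpha(\pi)$ directly from the definition. In all cases, therefore,

$$
|\Gamma(\pi,f)|\le CK\min\big(\alpha(\pi),\alpha(\pi)^2\big)\le CK\beta(\pi). \tag{22}
$$

Let $\pi'$ be another such probability vector, and let $\mu_a=|\pi'_a-\pi_a|$. We claim that

$$
|\Gamma(\pi',f)-\Gamma(\pi,f)|\le CK\Big[\beta(\pi)\big(\|\mu\|_1+\|\pi'\circ f-\pi\circ f\|_1\big)+\min(1,\alpha(\pi))\,\alpha(\mu)+\beta(\mu)\Big]. \tag{23}
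$$

There are three cases. In each of them, (20) turns the stated estimate into (23).

- If $\alpha(\pi)\ge1/4$, compare the three terms of $\Gamma$ separately. The difference is at most $CK\big[\|\pi'\circ f-\pi\circ f\|_1+\alpha(\pi)\|\mu\|_1+\alpha(\mu)\big]$.
- If $\alpha(\pi)<1/4\le\alpha(\mu)$, then $\alpha(\pi')\le2\alpha(\mu)$. By (22), both values of $|\Gamma|$ are at most $CK\alpha(\mu)$.
- If $\alpha(\pi)$ and $\alpha(\mu)$ are both below $1/4$, apply (21) along the segment from $\pi$ to $\pi'$. The difference is at most $CK\big[\alpha(\pi)^2\|\mu\|_1+\alpha(\pi)\alpha(\mu)+\alpha(\mu)^2\big]$.

*Step 3: repeated copies act almost additively.* The mean effect of one copy is

$$
c(\pi):=\mathbb E\,\Phi(\pi\circ f)-\Phi(\pi)=\mathbb E\,\Gamma(\pi,f)+\varphi'(m)\sum_a\pi_a(b_a-m)(\mathbb Ef_a-1).
$$

By (22), $|c(\pi)|\le CKe(\pi)\le CK\gamma/k$ for every $\pi$.

Take $\pi'=\pi\circ F$, and note that $\pi'\circ f=(\pi\circ f)\circ F$. Multiply (23) by $\mathbf 1_E$ and average over $F$. By (18) and (20), the result is at most $CK\sqrt\gamma\,\beta(\pi)$. Its mean over $f$ is at most $CK\sqrt\gamma\,e(\pi)$.

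The last term in $c$ changes by at most $CK\big(\sum_a\mu_aD_a+\|\mu\|_1e(\pi)\big)$. By (18), it obeys the same bound on $E$. The event $E^c$ contributes at most $64\,k\,e(\pi)\cdot CK\gamma/k$. Altogether,

$$
|\mathbb E\,c(\pi\circ F)-c(\pi)|\le CK\sqrt\gamma\,e(\pi).
$$

The mean effect of $k$ copies is $\sum_{i=0}^{k-1}\mathbb E\,c(\pi\circ F^{(i)})$, where $F^{(i)}$ corresponds to $i$ copies. The replacement uses these copies with probability $1/k$. Starting from $\pi$, it therefore changes $\mathbb E\Phi$ by at most $CK\sqrt\gamma\,e(\pi)$.

*Step 4: summing over the experiments.* Apply the replacement to each experiment independently with probability $t\in[0,1]$. Let $\pi^t$ be the resulting posterior, and let $\pi^{t,-j}$ be the posterior without experiment $j$.

The derivative of $\mathbb E\Phi(\pi^t)$ in $t$ is the sum over $j$ of the mean change caused by replacing experiment $j$. Experiments with $k_j=1$ contribute nothing. For the others, (19) gives $\mathbb E\pi_a^{t,-j}\le2\,\mathbb E\pi^t_a$. By Step 3,

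$$
\Big|\frac{d}{dt}\mathbb E\Phi(\pi^t)\Big|\le CK\sqrt\gamma\sum_{j:\,k_j\ge2}\ \sum_a\mathbb E\big[\pi_a^{t,-j}\big]D_{j,a}\le CK\sqrt\gamma\sum_a\mathbb E\big[\pi_a^t\big]\sum_jD_{j,a}\le CK\sqrt\gamma\,\bar D .
$$

Integrating from $0$ to $1$ completes the proof. ∎
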